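# A Short Proof of the Corrector Estimate for Column Generation in Infeasible Predictor-Corrector Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear program has many more columns than rows, an iteration of Mehrotra's predictor-corrector method can be made cheaper by using only some of the columns. The main theorem of Nicholls's dissertation states that, under nondegeneracy, rank and boundedness assumptions, the reduced centering-corrector direction approaches the full one as the optimal solution is approached. We give a short proof. We do not compare the two directions term by term. Instead, one inequality for the centering parameter shows that each direction is small by itself. Under the hypotheses of the original theorem, this improves the error bound from first to second order in the distance to the solution, and the second order is best possible. We also prove the companion estimate for the affine-scaling direction, assuming only the nondegeneracy and rank conditions.

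# Chapter 1. Introduction

Since the work of Karmarkar [2], interior-point methods have become a standard tool for linear programming (LP), and most codes follow Mehrotra's predictor-corrector (MPC) method [4]. For a dense $m\times n$ constraint matrix with $n\gg m$, the dominant cost of an iteration is assembling the normal equations. Column generation, also called constraint reduction, lowers this cost by retaining only a working set of columns. One then wants to know how much the search direction changes.

Nicholls [5] answered this question for two algorithms, *redPDAS* and *redMPC*, which allow both primal and dual infeasibility. Theorem 3.1 of [5] treats the affine-scaling direction. The main result, Theorem 4.1 of [5], treats the centering-corrector direction. Its proof uses the first theorem and five further lemmas, which compare the step lengths, centering parameters and second-order terms of the reduced and full methods.

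In this paper we show that none of these comparisons is needed. The full method is the reduced method with every column retained, so a single estimate covers both. We bound the centering parameter directly (Lemma 4.1), conclude that each corrector is of second order near a nondegenerate solution, and apply the triangle inequality.

Several earlier analyses are closely related. Tits, Absil and Woessner [8] compared the reduced affine-scaling direction with the Newton direction at dual-feasible points. Our identity (3.1) is a form of their comparison, as extended in [5]. Winternitz et al. [10] and Laiu and Tits [3] proved local quadratic convergence of reduced MPC variants that keep the inequality constraints satisfied, damp the corrector, and define the centering parameter from a single step length. The view of the corrector as a higher-order perturbation of a Newton step underlies those papers and that of Tapia et al. [7], and is not ours. Estimating step lengths from the linearized complementarity equation is also standard; see Wright [11]. Our contribution is a pointwise estimate that accommodates infeasible points and unequal primal and dual steps, and its use in place of the comparisons in [5]. No result from these sources is used without proof.

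Chapter 2 defines the directions and the working set. Chapter 3 gives two preliminary lemmas and the affine-scaling estimate. The main theorem is proved in Chapter 4. Chapter 5 gives two examples, and Chapter 6 concludes.

# Chapter 2. Background

## 2.1 Optimality Conditions and Search Directions

Let $A\in\mathbb R^{m\times n}$ have columns $a_j$, $j\in N=\{1,\dots,n\}$, and consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.$$

A point $z=(x,y,s)$ is *interior* if $x>0$ and $s>0$. It need not be feasible. We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $\mu=x^Ts/n$, and $e$ is a vector of ones. All norms are Euclidean norms or the induced matrix norms.

For $Q\subseteq N$, a subscript $Q$ selects the corresponding columns or components, and $z_Q=(x_Q,y,s_Q)$. Define

$$F_Q(z)=\begin{bmatrix}A_Qx_Q-b\\ A_Q^Ty+s_Q-c_Q\\ X_Qs_Q\end{bmatrix},\qquad J_Q(z)=\begin{bmatrix}A_Q&0&0\\0&A_Q^T&I\\S_Q&0&X_Q\end{bmatrix}.$$

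The optimal solutions are the points with $F_N(z)=0$ and $x,s\ge0$.

Let $z$ be interior and let $A_Q$ have full row rank. Block elimination reduces $J_Q$ to the positive definite matrix $M_Q=A_QS_Q^{-1}X_QA_Q^T$, so $J_Q$ is nonsingular. The *affine-scaling direction* $\Delta\tilde z^a_Q=(\Delta\tilde x^a_Q,\Delta\tilde y^a,\Delta\tilde s^a_Q)$ is defined by

$$J_Q\,\Delta\tilde z_Q^a=-F_Q(z).\tag{2.1}$$

Let $\alpha^p$ and $\alpha^d$ be the largest numbers in $[0,1]$ for which $x_Q+\alpha^p\Delta\tilde x^a_Q\ge0$ and $s_Q+\alpha^d\Delta\tilde s^a_Q\ge0$. The *centering parameter* and the *centering-corrector direction* are defined by

$$\sigma_Q=\left[\frac{(x_Q+\alpha^p\Delta\tilde x^a_Q)^T(s_Q+\alpha^d\Delta\tilde s^a_Q)}{n\mu}\right]^3,\tag{2.2}$$

$$J_Q\,\Delta\tilde z^{cc}_Q=\bigl(0,\ 0,\ \sigma_Q\mu e-\Delta\tilde X_Q^a\,\Delta\tilde s^a_Q\bigr).\tag{2.3}$$

These are the directions of *redMPC* [5, Section 4.3] with $\mu_Q=\mu$, as is assumed in [5, Theorem 4.1]. For $Q=N$ they are the full MPC directions, which we write $\Delta z^a$ and $\Delta z^{cc}$. The restrictions of the full directions to $Q$ are $\Delta z^a_Q$ and $\Delta z_Q^{cc}$.

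## 2.2 Selection of $Q$

We use the rule of [5, Section 2.2.3]. Fix $0<C<1$ and an integer $u_{bnd}$ with $3m\le u_{bnd}\le n$. Count the ratios $x_j/s_j$ that exceed $C$ times the largest ratio. Let $k$ be this count, raised to $3m$ or lowered to $u_{bnd}$ if necessary. The *selected set* $Q_0=Q_0(z)$ indexes the $k$ largest ratios, with ties broken arbitrarily.

The algorithms first try $Q=Q_0$, and add indices if a step is rejected. We therefore call any $Q$ with $Q_0\subseteq Q\subseteq N$ a *working set* at $z$. In particular, $N$ is a working set.

# Chapter 3. The Reduced Affine-Scaling Direction

## 3.1 Overview

We use only the rank and nondegeneracy assumptions of [5].

**Assumptions:**

**(A1)** The matrix $A_{Q_0}$ has full row rank for every selected set $Q_0$.

**(A2)** An optimal solution exists. At every optimal solution, exactly $m$ indices have $x_j>0=s_j$, and the others have $x_j=0<s_j$.

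These assumptions are in force from now on. Fix an optimal solution $z^*$, and set

$$B=\{j:x_j^*>0\},\qquad \gamma=\min_j\,(x_j^*+s_j^*)>0,\qquad \varepsilon=\|z-z^*\|,$$

$$\Upsilon_\delta=\{z:\ \|z-z^*\|\le\delta,\ x>0,\ s>0\}.$$

Let $\beta=\beta(z)$ be the maximum of $1$ and the norms $\|J_Q(z)^{-1}\|$ over all working sets $Q$ at $z$.

The main theorem needs only Lemmas 3.1 and 3.2 from this chapter.

## 3.2 Convergence Analysis

The first lemma collects the consequences of nondegeneracy.

**Lemma 3.1.**

*(i) $A_B$ is nonsingular, and $z^*$ is the only optimal solution.*

*(ii) If $z$ is interior and $\varepsilon<\gamma/2$, then $B\subseteq Q_0$, and $x_j/s_j\le2\varepsilon/\gamma$ for $j\notin B$.*

*(iii) For each $\delta>0$ there is $L>0$ such that $\|F_Q(z)\|\le L\varepsilon$ for all $z\in\Upsilon_\delta$ and all working sets $Q$ at $z$.*

*Proof.* (i) Suppose $A_Bu=0$ with $u\ne0$. Moving $x_B^*$ along $u$ or $-u$ until a component vanishes gives a solution that violates (A2). Next, any solution $z$ satisfies $x^Ts^*+s^Tx^*=-(x-x^*)^T(s-s^*)=0$. So $x$ vanishes outside $B$ and $s$ vanishes on $B$. The equations $A_Bx_B=b$ and $A_B^Ty=c_B$ then determine $z$.

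(ii) For $j\in B$ we have $x_j>\gamma/2>s_j$. For $j\notin B$ we have $x_j\le\varepsilon<\gamma/2<s_j$. Thus $B$ indexes the $m$ largest ratios, and the stated bound holds.

(iii) Each of the finitely many maps $F_Q$ is bounded and Lipschitz on the ball of radius $\delta$ about $z^*$. If $\varepsilon\ge\gamma/2$, use boundedness. If $\varepsilon<\gamma/2$, then $F_Q(z^*)=0$ by (ii), and the Lipschitz bound applies. ∎

The next lemma uses the standard nonsingularity argument for primal-dual Jacobians; compare [3, Lemma 1].

**Lemma 3.2.** *If $\delta<\gamma$, then $\beta$ is bounded on $\Upsilon_\delta$.*

*Proof.* Fix one of the finitely many pairs $Q_0\subseteq Q$. Let $K$ be the closure of the set of points of $\Upsilon_\delta$ at which $Q_0$ is selected. Since $K$ is compact, it suffices to show that $J_Q(z)$ is nonsingular for each $z\in K$. Because $\delta<\gamma$, such a point has $x_j>0$ for $j\in B$ and $s_j>0$ for $j\notin B$.

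Let $(u,v,w)$ be in the null space of $J_Q(z)$. The equations $s_ju_j+x_jw_j=0$ give $u_jw_j\le0$, while $u^Tw=-(A_Qu)^Tv=0$. Hence every $u_jw_j$ is zero, and so

$$s_ju_j=x_jw_j=0\qquad(j\in Q).$$

It follows that $u$ vanishes outside $B$, so $u=0$ by Lemma 3.1(i). It also follows that $a_j^Tv=-w_j=0$ for every $j\in Q$ with $x_j>0$.

These columns $a_j$ span $\mathbb R^m$. This is clear if $B\subseteq Q_0$. Otherwise take $i\in B\setminus Q_0$. The ordering of the ratios gives $x_js_i\ge x_is_j>0$ on $K$ for all $j\in Q_0\setminus B$. Thus $x_{Q_0}>0$, and (A1) applies. Therefore $v=0$ and $w=0$. ∎

To prove the affine-scaling estimate for arbitrary $\delta$, we use an observation of Dikin [1], Stewart [6] and Todd [9].

**Lemma 3.3.** *For every matrix $G$ there is a constant $\chi$ such that $\|u\|\le\chi\|Gu\|$ whenever $u=WG^Tv$ for a vector $v$ and a positive diagonal matrix $W$.*

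*Proof.* Fix $v$. The vectors $u=WG^Tv$, with $W$ diagonal and nonnegative, form a closed cone that depends only on the sign pattern of $G^Tv$. On this cone, $Gu=0$ implies $v^TGWG^Tv=0$, and hence $u=0$. By compactness, $\|Gu\|$ is bounded away from zero on the unit vectors of the cone. There are finitely many sign patterns. ∎

**Theorem 3.1.** *Suppose (A1) and (A2) hold. For every $\delta>0$ there is $\kappa>0$ such that*

$$\|\Delta\tilde z_Q^a-\Delta z_Q^a\|\le\kappa\,\|z-z^*\|\,\|\Delta z^a\|$$

*for all $z\in\Upsilon_\delta$ and all working sets $Q$ at $z$.*

*Proof.* We may assume $Q\ne N$. Write $\Delta\tilde z_Q^a-\Delta z_Q^a=(u,v,w)$ and $\theta=\max_{j\notin Q}x_j/s_j$. Subtracting the full equations (2.1) from the reduced ones gives

$$J_Q\begin{bmatrix}u\\v\\w\end{bmatrix}=\begin{bmatrix}r\\0\\0\end{bmatrix},\qquad r=\sum_{j\notin Q}(x_j+\Delta x_j^a)\,a_j=-\sum_{j\notin Q}\frac{x_j}{s_j}\,\Delta s_j^a\,a_j.\tag{3.1}$$

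In particular, $\|r\|\le\theta\|A\|\,\|\Delta z^a\|$. If $\varepsilon<\gamma/2$, then $\theta\le2\varepsilon/\gamma$ by Lemma 3.1(ii), and $\beta$ is bounded by Lemma 3.2. This proves the estimate for such points.

Now let $\gamma/2\le\varepsilon\le\delta$. All implied constants below are independent of $z$ and $Q$. From (3.1),

$$M_Qv=r,\qquad w=-A_Q^Tv,\qquad u=S_Q^{-1}X_QA_Q^Tv,\qquad A_Qu=r.$$

Every ratio indexed by $Q_0$ is at least $\theta$, so $M_Q\succeq\theta A_{Q_0}A_{Q_0}^T$. By (A1), $v$ and $w$ are $O(\|r\|/\theta)=O(\|\Delta z^a\|)$. By Lemma 3.3 and the first expression for $r$, we have $\|u\|=O(1+\|\Delta z^a\|)$.

By Lemma 3.1(i), $F_N$ has no zero on the compact set where $x,s\ge0$ and $\gamma/2\le\varepsilon\le\delta$. Since $\|F_N\|\le\|J_N\|\,\|\Delta z^a\|$, the norm $\|\Delta z^a\|$ is bounded away from zero in the present case. So is $\varepsilon$. Hence $\|(u,v,w)\|=O(\varepsilon\|\Delta z^a\|)$. ∎

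## 3.3 Summary

Theorem 3.1 gives the estimate of [5, Theorem 3.1] with one constant on all of $\Upsilon_\delta$. The argument in [5] bounds the inverse Jacobians by noting that there are finitely many working sets. That gives a bound at each point. Lemma 3.2 and the second half of the proof above supply the uniformity in $z$.

# Chapter 4. The Reduced Centering-Corrector Direction

## 4.1 Overview

Theorem 4.1 of [5] asserts that

$$\|\Delta\tilde z_Q^{cc}-\Delta z_Q^{cc}\|\le\hat\kappa\,\Phi(z)\qquad\text{for all }z\in\Upsilon_\delta,\tag{4.1}$$

where $\Phi(z)\to0$ as $z\to z^*$. Its proof takes $\Phi(z)=\max\{\varepsilon,\mu\}$. Besides (A1) and (A2), its hypotheses include constants $\kappa_1$ and $C_3$ such that

$$1/s_j\le\kappa_1\quad(j\notin Q),\qquad \|M_Q^{-1}\|\le C_3.\tag{4.2}$$

It has further hypotheses, among them the affine-scaling estimate and the bound $\sigma_Q\le\kappa\|\Delta z^a\|$. We need none of these further hypotheses.

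## 4.2 Convergence Analysis

The following lemma is the main step.

**Lemma 4.1.** *At every interior point and for every working set $Q$,*

$$0\le\sigma_Q\le\bigl(2\beta\,\|\Delta\tilde z_Q^a\|\bigr)^3.$$

*Proof.* Put $\rho=\beta\|\Delta\tilde z^a_Q\|$. For $j\in Q$, let $p_j=\Delta\tilde x^a_j/x_j$ and $q_j=\Delta\tilde s^a_j/s_j$. The last block of (2.1) says that $p_j+q_j=-1$.

Since $J_QJ_Q^{-1}=I$, every row of $J_Q$ has norm at least $1/\beta$. In particular $x_j^2+s_j^2\ge\beta^{-2}$, and so

$$\min\{p_j^2,q_j^2\}\le\frac{(\Delta\tilde x_j^a)^2+(\Delta\tilde s_j^a)^2}{x_j^2+s_j^2}\le\rho^2.$$

Because $p_j+q_j=-1$, the larger of $p_j$ and $q_j$ has the smaller absolute value. The larger therefore lies in $[-\rho,\rho]$. The smaller is negative and lies in $[-1-\rho,\,\rho-1]$. As this holds for all $j\in Q$, both step lengths are at least $1/(1+\rho)$.

Consider the nonnegative factors $1+\alpha^pp_j$ and $1+\alpha^dq_j$. The one containing the larger number is at most $1+\rho$. The other is at most

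$$1+\frac{\min\{p_j,q_j\}}{1+\rho}\le1+\frac{\rho-1}{1+\rho}=\frac{2\rho}{1+\rho}.$$

Their product is at most $2\rho$. Hence the numerator in (2.2) is nonnegative and at most $2\rho\sum_{j\in Q}x_js_j\le2\rho\,n\mu$. ∎

The next lemma is the only place where (4.2) is used. It shows that these bounds put $\delta$ in the range covered by Lemma 3.2.

**Lemma 4.2.** *Suppose $n>3m$, and suppose (4.2) holds with $Q=Q_0(z)$ for all $z\in\Upsilon_\delta$. Then $\delta<\gamma$.*

*Proof.* Suppose $\delta\ge\gamma$. Choose $i$ with $x_i^*+s_i^*=\gamma$, and let $0<t<\gamma$. Obtain $z^t$ from $z^*$ by replacing $(x_i^*,s_i^*)$ with $(0,t)$ if $i\notin B$, and with $(t^2/\gamma,\,t)$ if $i\in B$. Then $\|z^t-z^*\|^2$ equals $(\gamma-t)^2$ or $\gamma^2-t^2+t^4/\gamma^2$, and both are less than $\gamma^2$. So all interior points near $z^t$ belong to $\Upsilon_\delta$.

If $i\notin B$, take such a point with $s_i=t$. Decrease $x_i$ until $x_i/s_i$ is less than $C$ times every other ratio; the point stays in $\Upsilon_\delta$. Since $3m<n$, the index $i$ is not selected. Thus $1/t\le\kappa_1$.

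If $i\in B$, take a unit vector $v$ orthogonal to $a_j$ for all $j\in B\setminus\{i\}$. As $z\to z^t$ through interior points,

$$\frac1{C_3}\le v^TM_{Q_0}v\le\sum_{j\in N}\frac{x_j}{s_j}(a_j^Tv)^2\ \longrightarrow\ \frac t\gamma\,(a_i^Tv)^2.$$

In both cases, letting $t\to0$ gives a contradiction. ∎

**Theorem 4.1.** *Suppose (A1) and (A2) hold, and let $\delta>0$ be arbitrary.*

*(a) There is $\hat\kappa>0$ such that (4.1) holds for all working sets, with*

$$\Phi(z)=\beta(z)^7\,\|z-z^*\|^2.$$

*Moreover, $\Phi(z)\to0$ as $z\to z^*$.*

*(b) Suppose also that $\delta<\gamma$, or that (4.2) holds with $Q=Q_0(z)$ for all $z\in\Upsilon_\delta$. Then, after changing the constant $\hat\kappa$, one may take $\Phi(z)=\|z-z^*\|^2$. One may therefore also take $\Phi(z)=\max\{\|z-z^*\|,\mu\}$.*

*Proof.* Let $z\in\Upsilon_\delta$ and let $Q$ be any working set at $z$. By (2.1) and Lemma 3.1(iii),

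$$\|\Delta\tilde z_Q^a\|\le\beta L\varepsilon,\qquad \sqrt n\,\mu\le\|Xs\|\le\|F_N(z)\|\le L\varepsilon.$$

Lemma 4.1 gives $\sigma_Q\le8\beta^6L^3\varepsilon^3$. By (2.3),

$$\|\Delta\tilde z_Q^{cc}\|\le\beta\left(\sqrt n\,\mu\,\sigma_Q+\|\Delta\tilde z_Q^a\|^2\right)\le\left(8L^4\delta^2+L^2\right)\beta^7\varepsilon^2.\tag{4.3}$$

Since $N$ is a working set, the same bound holds for $\|\Delta z^{cc}\|$, and hence for $\|\Delta z_Q^{cc}\|$. The triangle inequality gives (4.1) with $\hat\kappa=16L^4\delta^2+2L^2$. By Lemma 3.2, $\beta$ is bounded near $z^*$, so $\Phi(z)\to0$. This proves (a).

For (b), if $n=3m$ then $Q=N$ and the left side of (4.1) is zero. Otherwise $\delta<\gamma$, by hypothesis or by Lemma 4.2. Then $\beta$ is bounded on $\Upsilon_\delta$ by Lemma 3.2, and can be absorbed into $\hat\kappa$. Finally, $\varepsilon^2\le\delta\max\{\varepsilon,\mu\}$. ∎

**Remark.** Formula (2.2) is the one in the *redMPC* algorithm. In the proof of [5, Lemma 4.1], the numerator also contains $\sum_{j\notin Q}x_js_j$. With that convention, the hypothesis $\sigma_Q\le\kappa\|\Delta z^a\|$ of [5] gives $\sqrt n\,\mu\sigma_Q\le\kappa\beta L^2\varepsilon^2$ directly, and $\sigma_N$ is unchanged. So under that hypothesis (4.3) and Theorem 4.1 hold for this convention too, with different constants.

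## 4.3 Summary

Part (b) contains Theorem 4.1 of [5], including the function $\Phi$ obtained in its proof, and improves the order of the bound. Part (a) applies at every point of $\Upsilon_\delta$, for every $\delta$, whether or not (4.2) holds there.

# Chapter 5. Examples

Both examples use

$$A=[1\ \ 1\ \ 1\ \ 1],\qquad b=1,\qquad c=(0,1,1,1).$$

Assumptions (A1) and (A2) hold, with $x^*=(1,0,0,0)$, $y^*=0$, $s^*=c$ and $\gamma=1$. In each example $t>0$ is small and $Q=Q_0=\{1,2,3\}$.

## 5.1 Sharpness of the Second Order

Take the feasible point

$$x=(1-5t,\,2t,\,2t,\,t),\qquad y=-t,\qquad s=(t,\,1+t,\,1+t,\,1+t),$$

for which $\varepsilon$ is a constant multiple of $t$. Here $\Delta y^a=(\sum_jx_j/s_j)^{-1}=t+O(t^2)$. Hence $\Delta s_4^a$ and $\Delta x_4^a$ both equal $-t+O(t^2)$.

The proof of Theorem 4.1 gives $\sigma_N\mu=O(t^4)$ and $\Delta s_4^{cc}=O(t^2)$. The last equation of (2.3) for the full method then yields $\Delta x_4^{cc}=-t^2+O(t^3)$.

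The components of $\Delta\tilde x_Q^{cc}$ sum to $0$, whereas those of $\Delta x_Q^{cc}$ sum to $-\Delta x_4^{cc}$. Therefore

$$\|\Delta\tilde z_Q^{cc}-\Delta z_Q^{cc}\|\ge t^2/\sqrt3-O(t^3).$$

The exponent $2$ cannot be increased. In this sense, no order of accuracy is lost by bounding the two correctors separately.

## 5.2 Points Far from the Solution

Take $x=(1,1,1,1)$, $y=0$ and $s=(t,t,1,2)$. These points lie in $\Upsilon_3$, and each satisfies (4.2) with $\kappa_1=C_3=1$. Solving (2.1) gives

$$\Delta\tilde y^a=\frac{1-t}{2+t},\qquad \Delta y^a=\frac{2-3t}{4+3t}.$$

In either method, call this component $\eta$. The first two pairs of affine-scaling components are

$$(\Delta x_1,\Delta s_1)=(\eta/t,\ -\eta-t),\qquad(\Delta x_2,\Delta s_2)=((\eta-1)/t,\ 1-\eta-t).$$

Subtract the second complementarity equation of (2.3) from the first. The centering terms and the slack components cancel, leaving

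$$\Delta x_1^{cc}-\Delta x_2^{cc}=\frac{2\eta-1+t}{t^2}.$$

The reduced and full values of this quantity differ by

$$\frac{2(\Delta\tilde y^a-\Delta y^a)}{t^2}=\frac{6}{t(2+t)(4+3t)},$$

which tends to infinity as $t\to0$, while $\varepsilon$ and $\mu$ remain bounded.

So if $\delta$ is large and (4.2) is required only at the points being considered, no uniform bound by $\max\{\varepsilon,\mu\}$ is possible. An unbounded factor, such as the power of $\beta$ in Theorem 4.1(a), is then necessary.

# Chapter 6. Conclusions and Further Study

Under (A1) and (A2), the reduced and full centering-corrector directions are close near the solution because both are $O(\|z-z^*\|^2)$. Combining Theorems 3.1 and 4.1 with $\|\Delta z^a\|\le\beta L\varepsilon$ shows that the complete predictor-corrector directions, restricted to $Q$, also differ by $O(\|z-z^*\|^2)$ on $\Upsilon_\delta$ for every $\delta<\gamma$.

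Like the two theorems of [5], these results concern the directions at a given point. They do not establish convergence of the iterates of *redPDAS* or *redMPC*. That would also require an analysis of how the variables outside the working set are updated.
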